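# The Memory–Delay Trade-off in Binned Quickest Change Detection with Unknown Post-Change Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is considered for observations sorted into a fixed number $N\ge2$ of bins. The pre-change bin probabilities are known and positive. The post-change probabilities lie in a compact, full-dimensional set of positive vectors that excludes the pre-change vector. Let $b=\log\gamma$, where $\gamma$ is the required average run length to false alarm. We ask how many memory states a time-invariant test needs for its worst-case delay to be at most $(b+R)/D$ under every post-change law, where $D$ is that law's Kullback–Leibler divergence from the pre-change law. For large $\gamma$ and $(\log b)^{14}\le R\le cb$, the answer is
$$b\Big(\frac bR\Big)^{\frac{N^2-1}{2N}}+\Big(\frac bR\Big)^{3/2}\Big(\frac b{R^2}\Big)^{\frac{N^2-2}{2N}},$$
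up to a constant factor in the first term and a power of $\log b$ in the second. The lower bound covers randomized tests, and the matching test is deterministic. The trade-off has a phase transition at $R=b^{(N-1)/(N^2+3N-3)}$. At the lower end of the range of $R$, $\big(\frac{N+3}2-\frac1N+o(1)\big)\log_2\log\gamma$ bits are necessary and sufficient.

## I. Introduction

In quickest change detection (QCD), the distribution of a data stream changes at an unknown time. An observer must raise an alarm soon afterwards while keeping the average run length (ARL) to false alarm above a level $\gamma$. When both distributions are known, Page's CuSum test [2] is optimal [3], [4]. It updates a single number, and its delay is $(\log\gamma)/D+O(1)$. When the post-change distribution is unknown, the test must also learn that distribution and remember what it has learned.

Lau, Tay and Veeravalli [1] addressed this difficulty by sorting the observations into $N$ bins. Their BG-CuSum test keeps bin counts and one CuSum statistic, and updates them recursively. They bounded its ARL, but their delay guarantee applies only to a related non-recursive test. Their aim of combining a cheap recursion with nearly optimal delay raises a question about all tests on binned data: how much memory does a given delay require?

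In this paper we answer this question for fixed $N$ and large $\gamma$. The answer covers excess delays from a power of $\log\log\gamma$ up to a small multiple of $\log\gamma$.

### A. Related Works

Window-limited generalized likelihood ratio tests [5] are first-order optimal and store order $b=\log\gamma$ observations. The window-limited CuSum test [7] has excess delay $O(\sqrt b)$, and [8] gives a non-parametric version. Halme, Poor and Koivunen [9] obtain excess delay $O(\log^2b)$ in parametric families, with windows of up to order $b$ observations. Lorden and Pollak [6] argued that the relevant resource is the number of registers, and gave a three-register test for one-parameter exponential families. A real register has unlimited capacity, so we count states instead. We are not aware of an earlier published lower bound on memory for the problem studied here.

Finite-state inference goes back to Hellman and Cover [10]; see also [11] and the survey [12]. Braverman, Garg and Zamir [13] showed that detecting a coin's bias from $n$ tosses requires polynomially many states once the bias is polynomially smaller than $n^{-1/3}$. The exponent $3/2$ in our second term reflects the same cubic scaling.

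Several of our tools have precedents. Integer-valued CuSum charts are classical [16]. Proposition 1 is a variant, for log-likelihood ratios, of the moment bounds for smallest denominators of Chen and Haynes [14] and Marklof [15]. Our converse starts from a Doob $h$-transform, and a similar discounting of the alarm time appears in [17]. The two-copy argument in Appendix D is a discrete use of Tanaka's formula, suggested by Krylov's occupation estimates [18].

### B. Our Contributions

Under Assumption 1 below, our contributions are as follows.

1. We prove a lower bound on the number of states of every time-invariant test, deterministic or randomized, in terms of its ARL and its excess delay under Lorden's criterion.
2. We construct a deterministic test from integer counters that matches this bound. The match is within a constant factor above the phase transition, and within a power of $\log\log\gamma$ near and below it.
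3. We identify the source of each regime. For large excess delay, the memory is determined by simultaneous rational approximation of the log-likelihood ratios. For small excess delay, it is determined by the need to learn while accumulating evidence. Our test saves memory here by learning the least significant digits of the post-change law first.

Section II states the problem and the main theorem. Section III describes the test, Section IV gives the converse, and Section V concludes. The proofs are in the appendices.

*Notations:* Laws on the bins are vectors in $\mathbb R^N$, $|\cdot|$ is the maximum norm, and $\mathbf e_i$ is the $i$th unit vector. We write $\ell_g=(\log(g_j/f_j))_{j\le N}$ and $D_g=D(g\|f)=g\cdot\ell_g$, where $f$ is the pre-change law. Lebesgue measure on the simplex is $\operatorname{vol}$. Positive constants $c,C$ depend only on $N$, $f$ and the family $G$, and may change between occurrences. Throughout, $\gamma$ is sufficiently large and
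$$b=\log\gamma,\qquad \lambda=(\log b)^2,\qquad \omega=(N^2-2)/N.$$
An event holds *with high probability* (w.h.p.) if it fails with probability at most $b^Ce^{-c\lambda}$.

## II. Problem Formulation

Let $X_t\in\{1,\dots,N\}$ be the bin containing the $t$th observation. The $X_t$ are independent, with law $f$ for $t<\nu$ and law $g$ for $t\ge\nu$. Both $\nu$ and $g$ are unknown.

**Assumption 1.** The number $N\ge2$ is fixed and $f$ has positive entries. The law $g$ belongs to a known compact set $G$ of positive probability vectors. This set has non-empty interior in the simplex, and $f\notin G$.

**Definition 1.** An *$S$-state test* has $S$ memory states and an absorbing alarm state $*$. Its state $s_t$ is drawn from a distribution that depends only on $(s_{t-1},X_t)$. It stops at $\tau=\inf\{t:s_t=*\}$.

Any clock must therefore be part of the state. As in [10], [12], the fixed transition rule is not counted as memory. We use Lorden's criteria
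$$\mathrm{ARL}(\tau)=\mathbb E_\infty[\tau],\qquad \mathrm{WADD}_g(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$
Here $\mathbb E_\nu$ refers to a change to $g$ at time $\nu$, $\mathbb E_\infty$ refers to no change, and $\mathcal F_t$ is generated by the observations and states up to time $t$.

We discard unreachable states. Then $\mathrm{WADD}_g(\tau)=\max_s\mathbb E^g_s[\tau]$, where $\mathbb E_s^g$ refers to the test started at $s$ and fed i.i.d. observations from $g$.

Let $S^*(\gamma,R)$ be the least $S$ for which some $S$-state test satisfies
$$\mathrm{ARL}(\tau)\ge\gamma,\qquad \mathrm{WADD}_g(\tau)\le\frac{b+R}{D_g}\quad\text{for all }g\in G.\tag{1}$$
Define
$$F_1=b\Big(\frac bR\Big)^{\frac{N^2-1}{2N}},\qquad F_2=\Big(\frac bR\Big)^{3/2}\Big(\frac b{R^2}\Big)^{\frac{N^2-2}{2N}}.$$

**Theorem 1.** Under Assumption 1 there are constants $c,C$ such that, for all sufficiently large $\gamma$ and all $(\log b)^{14}\le R\le cb$,
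$$cF_1+(\log b)^{-C}F_2\ \le\ S^*(\gamma,R)\ \le\ CF_1+(\log b)^CF_2.$$
The upper bound is attained by a deterministic test. The lower bound holds for all $\log b\le R\le cb$.

We have $F_2\le F_1$ exactly when $R\ge b^{\rho_N}$, where
$$\rho_N=\frac{N-1}{N^2+3N-3}\le\frac17.$$
Substitution in Theorem 1 gives the following.

**Corollary 1.** Under Assumption 1, the following hold as $\gamma\to\infty$.

1. If $\rho>\rho_N$ is fixed and $b^\rho\le R\le cb$, then $S^*=\Theta(F_1)$. In particular, a small fixed relative excess delay $\eta=R/b$ takes $\Theta\big(\eta^{-(N^2-1)/(2N)}\log\gamma\big)$ states.
2. If $R=b^\rho$ with $0<\rho\le\rho_N$ fixed, then
$$\frac{\log S^*}{\log b}\to\frac32(1-\rho)+\frac{N^2-2}{2N}(1-2\rho).$$
3. If $R=(\log b)^k$ with $k\ge14$ fixed, then
$$\log_2S^*=\Big(\frac{N+3}2-\frac1N\Big)\log_2b+O(\log\log b).$$

## III. A Test Based on Integer Counters

Fix compact sets $G_1,G_2$ of positive probability vectors, not containing $f$, such that $G_1$ is a neighbourhood of $G$ and $G_2$ is a neighbourhood of $G_1$. For $g,q\in G_2$,
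$$|\ell_g|\le C,\qquad D_g\ge c,\qquad |\ell_g-\ell_q|\asymp|g-q|,\qquad D(g\|q)\le C|g-q|^2.$$
Below, $\varepsilon_1$ is a sufficiently small constant.

### A. Codebooks

Call $q$ a *lattice law* with *denominator* $H(q)\ge1$ if $H(q)\ell_q\in\mathbb Z^N$. The denominator need not be an integer. Sums of the values $\ell_q(X_t)$ can then be kept exactly in an integer counter.

**Proposition 1.** For $0<\varepsilon\le\varepsilon_1$ there is a set $\mathcal C(\varepsilon)\subset G_2$ of lattice laws, called codewords, with the following properties. Every $g\in G_1$ is within $\varepsilon$ of a codeword. A ball of radius $k\varepsilon$, $k\ge1$, contains at most $Ck^{N-1}$ codewords. Finally,
$$\sum_{q\in\mathcal C(\varepsilon)}H(q)\le C\varepsilon^{-(N^2-1)/N},\qquad \sum_{q\in\mathcal C(\varepsilon)}H(q)^2\le C\varepsilon^{-1-\omega}\log\frac1\varepsilon.\tag{2}$$

*Proof:* See Appendix A.

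### B. Legs and probes

A *leg* with codeword $q$ and target $u$ adds the values $\ell_q(X_t)$ to a sum $Z$ that starts at $0$. It is *completed* when $Z\ge u$. It *fails* if, before that, $Z$ falls at least $\lambda$ below the largest multiple of $\lambda$ that it has reached.

The *cost* of a procedure under $g$ is $D_g$ times its mean duration, minus the sum of the targets of its legs.

**Proposition 2.** Let $g\in G$ and $0<u\le b^2$.

- (a) A leg needs at most $C(u+\lambda)H(q)$ states. Under $f$, it is completed with probability at most $e^{-u}$.
- (b) Under $g$, its mean remaining duration from any state is at most $C\lambda(u+\lambda)$.
- (c) If $|g-q|\le2\varepsilon_1$, then under $g$ a new leg is w.h.p. completed within $C(u+\lambda)$ steps, and its cost is at most $C(1+u|g-q|^2)$.

A *probe* learns about $g$ while legs are running. It has two scales, $b^{-1/2}\le\delta\le\Delta\le\varepsilon_1$. Its input is a codeword $q\in\mathcal C(\Delta)$ within $\Delta$ of $G$.

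Let $K,C_1,\beta$ be large constants, chosen in this order, and put $u=\lambda/\delta^2$ and $U=u\Delta\delta$. For each $i\le N$, fix a codeword $q^i\in\mathcal C(\Delta)$ within $\Delta$ of $q+K\Delta(\mathbf e_i-q)$. Let $P_i$ be the least multiple of $1/H(q^i)$ that is at least $(C_1+2)\beta U$.

**Probe$(\Delta,\delta)$.** For $i=1,\dots,N$ in turn, run a leg with codeword $q$ and target $u$. During this leg, also accumulate $Z'=\sum\ell_{q^i}(X_t)$ modulo $P_i$. At its end, retain only the digit $\lfloor2(Z'\bmod P_i)/U\rfloor$.

Put $\chi_i(g)=(g\cdot\ell_{q^i})/(g\cdot\ell_q)$. A law $g\in G$ is *consistent* with $q$ and the digits if $|g-q|\le2\Delta$ and, for each $i$, $u\chi_i(g)$ is within $U/4$ of a real number that would produce the $i$th digit.

**Proposition 3.** Probe$(\Delta,\delta)$ needs at most $C\lambda^3\delta^{-3}\Delta^{-\omega}$ states, including the storage of $q$. Under $g\in G$ with $|g-q|\le2\Delta$, its cost is at most $C\lambda(\Delta/\delta)^2$, and w.h.p. its legs are completed and $g$ is consistent. If $g$ and $\tilde g$ are consistent with the same $q$ and digits, then
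$$|g-\tilde g|\le\beta\delta\quad\Longrightarrow\quad|g-\tilde g|\le\delta.\tag{3}$$

Propositions 2 and 3 are proved in Appendix B. We need two more subroutines.

**Count$(\delta)$.** For each of the first $N-1$ bins in turn, compute its frequency in $\lceil\lambda/\delta^2\rceil$ new observations, and retain it rounded to a multiple of $\delta/(4N)$. Obtain the last coordinate by subtraction.

This takes at most $C\lambda\delta^{-2}$ steps and $C\lambda^2\delta^{-(N+2)}$ states. By Hoeffding's inequality, the estimate is w.h.p. within $\delta/2$ of $g$. Laws in $G$ within $\delta/2$ of the estimate are called consistent with it.

**Locate$(\Delta)$.** Let $\Delta_j=2^j\Delta$, and let $j_0$ be the largest $j$ with $\Delta_j\le\varepsilon_1$. Run Count$(\Delta_{j_0})$ and choose a codeword of $\mathcal C(\Delta_{j_0})$ within $\Delta_{j_0}$ of a consistent law. For $j=j_0,\dots,1$, run Probe$(\Delta_j,\Delta_{j-1})$ with the current codeword. Then replace that codeword by one in $\mathcal C(\Delta_{j-1})$ within $\Delta_{j-1}$ of a consistent law.

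Two laws consistent at step $j$ are within $4\Delta_j\le\beta\Delta_{j-1}$ of each other, and hence within $\Delta_{j-1}$ by (3). By induction, Locate$(\Delta)$ w.h.p. returns $q\in\mathcal C(\Delta)$ with $|g-q|\le2\Delta$. It needs at most $C\lambda^3\Delta^{-3-\omega}$ states, and the cost bounds of its steps add up to at most $C\lambda\log b$.

### C. The test

Colour each $\mathcal C(\Delta)$ so that distinct codewords within $5\Delta$ have different colours. By Proposition 1, a bounded number of colours suffices. A colour together with the $N$ digits of a probe takes at most $C\beta^N$ values, with $C$ independent of $\beta$. We choose $\beta\ge8$ so that this number is at most $\beta^{N+1}$.

For a small constant $c_0$, put
$$\varepsilon^2=c_0R/b,\qquad \sigma^2=R/\lambda^6,\qquad \delta_j=\beta^j\varepsilon.$$
Let $I$ be the least $j\ge0$ with $\sigma\delta_j>\varepsilon_1$. Since $R\ge\lambda^7$, we have $\sigma\ge\beta$.

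A *round* with target $w$ has three stages.

1. For $j=0,\dots,I-1$, run Locate$(\sigma\delta_j)$, and run Probe$(\sigma\delta_j,\delta_j)$ with the codeword returned. Record the digits and the colour of the codeword. Forget the codeword itself.
2. Run Count$(\delta_I)$. Choose a law in $G$ that is consistent with this estimate and, for each $j<I$, with the $j$th digits and some codeword of the recorded colour. Choose $q\in\mathcal C(\varepsilon)$ within $\varepsilon$ of that law, and erase the record.
3. Run one leg with codeword $q$, with the target that brings the sum of all targets in the round to $w$.

If the targets would add up to $w$ or more during stage 1, the leg concerned is shortened to make the sum $w$, and it ends the round. The round *succeeds* when its last leg is completed. It *fails* as soon as a leg fails or a required consistent law does not exist. All choices are fixed in advance as part of the transition rule.

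Let $J$ be the largest integer with $\sum_{i<J}\lambda(1+\lambda^{-2})^i\le b$, so that $J\le\lambda^3$. Put $w_i=\theta\lambda(1+\lambda^{-2})^i$, with $\theta\in[1,2]$ chosen so that $\sum_{i<J}w_i=b+J$.

The test keeps an index $i$, initially $0$, and repeatedly runs a round with target $w_i$. A success raises $i$ by one. A failure replaces $i$ by $\max(i-1,0)$. The alarm is raised when $i=J$.

**Proposition 4.** For $(\log b)^{14}\le R\le cb$, this deterministic test satisfies (1) and has at most $CF_1+(\log b)^CF_2$ states.

*Proof:* See Appendix B.

## IV. Properties of Every Finite-State Test

Consider any test satisfying (1), with $\log b\le R\le cb$, and put $\eta=R/b$. Define the *level* of a state by
$$L(s)=\log\mathbb E_s^f[e^{-\eta\tau}],\qquad L(*)=0.$$
It is finite, because the alarm can be reached from every state. For $g\in G$ and $t\le\tau$, let
$$Y_t=\ell_g(X_t)+\eta-L(s_t)+L(s_{t-1}),$$
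and let $Y_t=0$ for $t>\tau$. Define
$$\kappa_g(s)=\mathbb E^g_s[Y_1],\qquad \mathcal S_g(y)=\{s\ne*:\kappa_g(s)\le y\}.$$
The next result shows that the level tracks the log-likelihood ratio, and that different post-change laws use mostly different states.

**Proposition 5.** For every $g\in G$ and every state $s$, we have $\mathbb E_s^g[e^{-Y_1}]=1$ and $\kappa_g(s)\ge0$. There is a state $s^\circ$ such that, for all $g\in G$,
$$cb\le\mathbb E^g_{s^\circ}[\tau]\le Cb,\qquad \mathbb E^g_{s^\circ}\sum_{t<\tau}\kappa_g(s_t)\le CR.\tag{4}$$
If $y>0$ and $|g-g'|\ge2\sqrt y$, then $\mathcal S_g(y)$ and $\mathcal S_{g'}(y)$ are disjoint.

For many laws $g$, the sums $Z_m=\sum_{t\le m}\ell_g(X_t)$ take many well-separated values, so tracking them takes many states.

**Proposition 6.** Fix a closed ball $G_0$ in the interior of $G$. For sufficiently small $y>0$, put $n=\lfloor y^{-1/N}\rfloor$ and $r=\sqrt{ny}$. There is a $2\sqrt y$-separated set $G(y)\subset G_0$ with at least $cy^{-(N-1)/2}$ points such that
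$$\sup_{a\in\mathbb R}\ \sum_{m=n}^{2n-1}\mathbb P^g(|Z_m-a|\le r)\le Cn^{-(N-1)/2}\qquad\text{for all }g\in G(y).\tag{5}$$

Propositions 5 and 6 are proved in Appendix C.

**Proposition 7.** The test has at least $cF_1$ states. If $R\le b^{1/7}$, it also has at least $(\log b)^{-C}F_2$ states.

*Proof:* See Appendix D.

Since $F_2\le F_1$ for $R\ge b^{1/7}$, Propositions 4 and 7 prove Theorem 1.

## V. Conclusion

We have determined the number of states needed for a prescribed worst-case delay on a fixed number of bins, when the post-change law ranges over a compact full-dimensional family. The term $F_1$ is the product of the threshold $b$, the number $(b/R)^{(N-1)/2}$ of laws to be told apart, and a typical denominator $(b/R)^{(N-1)/(2N)}$. The term $F_2$ is the memory needed to learn the law without interrupting the accumulation of evidence.

Three questions remain open. We have not determined the power of $\log b$ that accompanies $F_2$. Our upper bound does not reach excess delays of order $\log\log\gamma$. Our constants depend on $N$, so a growing number of bins is not covered.

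## Appendix A: Proof of Proposition 1

**Lemma A.1.** For $k\in\mathbb R^N\setminus\{0\}$ and $z>0$,
$$\operatorname{vol}\{g\in G_2:|k\cdot\ell_g|\le z\}\le Cz/|k|.$$

*Proof:* The function $t\mapsto\sum_jf_je^{t\ell_g(j)}$ is strictly convex and equals $1$ at $t=0$ and $t=1$. Hence no other positive multiple of $\ell_g$ is a log-likelihood ratio with respect to $f$. The map $(t,g)\mapsto t\ell_g$ is therefore injective on $[1,2]\times G_2$.

In the coordinates $t,g_1,\dots,g_{N-1}$, multiply the $j$th row of its Jacobian matrix by $g_j$. The columns become $(g_j\ell_g(j))_j$ and $t(\mathbf e_i-\mathbf e_N)$, $i<N$. So the Jacobian determinant has absolute value $t^{N-1}D_g/\prod_jg_j\ge c$.

The product of $[1,2]$ with the set in the lemma is mapped into $\{x:|x|\le C,\ |k\cdot x|\le2z\}$. This slab has volume at most $Cz/|k|$. ∎

We use Khinchine's flatness theorem [19]: if a convex body in $\mathbb R^N$ contains no integer point, then there is $k\in\mathbb Z^N\setminus\{0\}$ such that $k\cdot x$ varies over the body by at most a constant depending only on $N$.

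Let $\zeta$ be a small constant multiple of $\varepsilon$. For $g\in G_2$, let $T(g)$ be the least power of two $T\ge2$ for which the body
$$\{t\ell_g+z:\ T\le t\le2T,\ |z|\le\zeta T\}$$
contains an integer point. Then $T(g)\le1/\zeta$. If $T(g)>T$, flatness gives an integer vector $k\ne0$ with $T|k\cdot\ell_g|+\zeta T|k|\le C$. By Lemma A.1,
$$\operatorname{vol}\{T(g)>T\}\le\sum_{0<|k|\le C/(\zeta T)}\frac C{T|k|}\le C\zeta^{-(N-1)}T^{-N}.$$
Put $T_0=\zeta^{-(N-1)/N}$. Summing over powers of two and using $N\ge2$ gives
$$\int_{G_2}T\le CT_0,\qquad \int_{G_2}T^2\le CT_0^2\log(1/\zeta).$$

Take a maximal $\zeta$-separated subset of $G_1$. The open balls of radius $\zeta/2$ about its points are disjoint and lie in $G_2$. In each ball choose a point $\hat g$ minimizing $T$. Then
$$\sum_{\hat g}T(\hat g)^p\le C\zeta^{-(N-1)}\int_{G_2}T^p,\qquad p=1,2.\tag{6}$$

For each $\hat g$ there are $k\in\mathbb Z^N$ and $t\in[T(\hat g),2T(\hat g)]$ with $|k/t-\ell_{\hat g}|\le\zeta$. The function $x\mapsto\log\sum_jf_je^{x\ell_{\hat g}(j)}$ vanishes at $x=1$, has derivative $D_{\hat g}\ge c$ there, and has bounded second derivative. Replacing $\ell_{\hat g}$ by $k/t$ changes it by at most $2\zeta$ on $[0,2]$. The modified function therefore has a zero $x=1+O(\zeta)$.

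The vector $q_j=f_je^{xk_j/t}$ is then a lattice law within $C\zeta$ of $\hat g$, with denominator $t/x\in[1,4T(\hat g)]$. Let $\mathcal C(\varepsilon)$ consist of these laws. The covering and counting properties follow from those of the separated set, and (6) gives (2). ∎

## Appendix B: Proofs of Propositions 2–4

### A. Proof of Proposition 2

(a) While the leg runs, $Z\in H(q)^{-1}\mathbb Z\cap(-\lambda,u)$. Given $Z$, the largest multiple of $\lambda$ reached has at most two possible values. Under $f$, $e^Z$ is a martingale with mean one, so Ville's inequality gives the bound $e^{-u}$.

(b) The increments are bounded and have second moment at least $c$. Consider an interval of length $2\lambda$ containing $Z$. If the drift is non-negative, the squared distance from the lower end increases in mean by at least $c$ per step until exit. If the drift is negative, the same holds for the upper end. So the mean exit time is at most $C\lambda^2$.

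If $m\lambda$ is the largest multiple reached, an exit from $((m-1)\lambda,(m+1)\lambda)$ either ends the leg or increases $m$. At most $u/\lambda+1$ such intervals are used.

(c) The drift is $D_g-D(g\|q)\ge D_g/2$. By Wald's identity, the mean duration is at most $(u+C)/(D_g-D(g\|q))$, which gives the cost. By Hoeffding's inequality and a union bound, w.h.p. the sum exceeds $u$ at time $C(u+\lambda)$ and does not drop by $\lambda$ between any two earlier times. ∎

### B. Proof of Proposition 3

Let $g,\tilde g$ be within $2\Delta$ of $q$, and put $d_i=\ell_{q^i}-\ell_q$. With implied constants independent of $K$,
$$d_i=K\Delta(\mathbf e_i/q_i-\mathbf 1)+O(\Delta+K^2\Delta^2),$$
$$\tilde g\cdot d_i=D(\tilde g\|q)-D(\tilde g\|q^i)=O(K^2\Delta^2).$$
Since $\chi_i(g)=1+(g\cdot d_i)/(g\cdot\ell_q)$ and $c\le g\cdot\ell_q\le C$, it follows that
$$\chi_i(g)-\chi_i(\tilde g)=\frac{K\Delta(g_i-\tilde g_i)}{q_i\,(g\cdot\ell_q)}+O\big((\Delta+K^2\Delta^2)|g-\tilde g|\big).$$
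Choose $K$ large, then $\varepsilon_1$ small and $C_1$ large. We obtain
$$\Delta|g-\tilde g|\le\max_i|\chi_i(g)-\chi_i(\tilde g)|\le C_1\Delta|g-\tilde g|.\tag{7}$$

*Consistency.* Under $g$, the variables $\ell_{q^i}(X_t)-\chi_i(g)\ell_q(X_t)$ have mean zero and size $O(\Delta)$. By the maximal form of Hoeffding's inequality, their first $Cu$ partial sums stay within $U/8$ of zero, except with probability $2e^{-cu\delta^2}=2e^{-c\lambda}$. By Proposition 2(c), the leg is w.h.p. completed in that time, with $Z=u+O(1)$. Since $U\ge\lambda$, we get $|Z'-u\chi_i(g)|\le U/4$. So $g$ is consistent.

*Cost.* By Proposition 2(c), the cost is at most $C(1+u\Delta^2)\le C\lambda(\Delta/\delta)^2$.

*Proof of (3).* If both laws are consistent, then $u(\chi_i(g)-\chi_i(\tilde g))$ is within $U$ of a multiple of $P_i$. If also $|g-\tilde g|\le\beta\delta$, this quantity is at most $C_1\beta U$ in absolute value by (7). The multiple must then be zero. The left inequality in (7) now gives $|g-\tilde g|\le\delta$.

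*States.* The second counter takes $P_iH(q^i)\le CUH(q^i)$ values, and the retained digits take boundedly many. By Proposition 1, each codeword occurs as $q^i$ for boundedly many $q$. The number of states is therefore at most
$$CuU\sum_{q,i}H(q)H(q^i)\le C\lambda^2\delta^{-3}\Delta\sum_qH(q)^2\le C\lambda^3\delta^{-3}\Delta^{-\omega}.\qquad∎$$

### C. Proof of Proposition 4

*False alarms.* By Proposition 2(a), under $f$ a round with target $w_i$ succeeds with probability $p_i\le e^{-w_i}$. Let $m_i$ be the mean number of rounds needed to pass from index $i$ to $i+1$. Then $m_0=1/p_0$, and
$$m_i=\frac{1+(1-p_i)m_{i-1}}{p_i}\ge e^{w_i-1}m_{i-1}.$$
Hence $\mathrm{ARL}\ge m_{J-1}\ge\exp\sum_{i<J}(w_i-1)=\gamma$.

*A new round under $g$.* W.h.p., all legs in stage 1 are completed and $g$ is consistent with the whole record. Suppose that the round reaches stage 2, and let $\tilde g$ be the law chosen there. Then $|g-\tilde g|\le\delta_I$.

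Suppose that $|g-\tilde g|\le\delta_{j+1}$ for some $j<I$. Since $\delta_{j+1}\le\sigma\delta_j$, the codewords with which $g$ and $\tilde g$ are consistent at step $j$ are within $5\sigma\delta_j$ of each other. They have the same colour, so they coincide. Then (3) gives $|g-\tilde g|\le\delta_j$.

By downward induction, $|g-\tilde g|\le\varepsilon$. The final codeword is thus within $2\varepsilon$ of $g$, and the round succeeds w.h.p.

A round has at most $C\lambda$ legs, and its Count steps last at most $C\lambda(\sigma^2+\log b)$ in total. By Proposition 2(b), its mean remaining duration from *any* state is at most
$$z_i=C(\lambda w_i+\lambda^3+\lambda\sigma^2).$$
The exceptional events above therefore add $o(1)$ to the mean duration of a new round. Adding the costs of its steps, this mean duration is at most $(w_i+x_i)/D_g$, where
$$x_i=C\lambda^2\sigma^2+C\varepsilon^2w_i.$$
For $c_0$ small,
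$$\sum_{i<J}(w_i+x_i)\le b+J+CR/\lambda+Cc_0R\le b+R/2.\tag{8}$$

*Worst-case delay.* Let $T_i$ be the mean time to alarm from the start of a round with index $i$. These times are finite. The first $J$ rounds contain a failure with probability at most $b^{-2}$, so
$$T_i\le\frac1{D_g}\sum_{k\ge i}(w_k+x_k)+b^{-2}\max_kT_k.$$
Thus $\max_kT_k\le Cb$, and the last term is $o(1)$.

From any state within round $i$, the next index is at least $i-1$. By (8), $D_g$ times the mean delay from that state is at most
$$b+R/2+D_gz_i-\sum_{k<i-1}w_k+o(1).$$
The geometric sum is at least $\lambda^2(w_i/2-2\lambda)$, which absorbs the term $C\lambda w_i$ in $D_gz_i$. What remains is $O(\lambda^3+\lambda\sigma^2)=o(R)$. This proves (1).

*States.* During step $j$ of stage 1, the record takes at most $\beta^{(N+1)j}$ values. This step needs at most
$$C\lambda^3\beta^{(N+1)j}\delta_j^{-3}(\sigma\delta_j)^{-\omega}=C\lambda^3\beta^{-(2-2/N)j}\,\varepsilon^{-3}(\sigma\varepsilon)^{-\omega}$$
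states. Summing over $j$ and over the $J$ rounds gives at most $(\log b)^CF_2$.

Since $\beta^I=\delta_I/\varepsilon$ and $\delta_I>\varepsilon_1/\sigma$, stage 2 needs in total at most
$$CJ\lambda^2\beta^{(N+1)I}\delta_I^{-(N+2)}\le C\lambda^5\sigma\varepsilon^{-(N+1)}\le C\lambda^5\sqrt b\,\varepsilon^{-N}$$
states. This is $o(F_1)$, because $F_1\asymp b\,\varepsilon^{-N+1/N}$ and $\varepsilon^{1/N}\ge b^{-1/4}$.

By (2), stage 3 needs at most $C\sum_i(w_i+\lambda)\sum_{q\in\mathcal C(\varepsilon)}H(q)\le CF_1$ states. ∎

## Appendix C: Proofs of Propositions 5 and 6

### A. Proof of Proposition 5

Let $h=e^L$. For $s\ne*$, the Markov property gives $h(s)=e^{-\eta}\mathbb E_s^f[h(s_1)]$. Hence
$$q_s(x):=g(x)\,\mathbb E^g_s[e^{-Y_1}\mid X_1=x]=\frac{e^{-\eta}f(x)\,\mathbb E_s[h(s_1)\mid X_1=x]}{h(s)}$$
is a probability vector that does not depend on $g$. In particular, $\mathbb E^g_s[e^{-Y_1}]=1$. The inequalities of Jensen and Pinsker give
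$$\kappa_g(s)\ge D(g\|q_s)\ge2|g-q_s|^2.$$
This proves non-negativity and the disjointness claim.

Next,
$$\sum_{t\ge0}\mathbb E_\infty[h(s_t);\tau>t]=\mathbb E_\infty\sum_{t<\tau}e^{-\eta(\tau-t)}\le\frac1\eta,$$
whereas $\sum_{t\ge0}\mathbb P_\infty(\tau>t)\ge\gamma$. So some state $s^\circ$ has $h(s^\circ)\le1/(\eta\gamma)$. Since $\log(1/\eta)\le R$, this gives $L(s^\circ)\le R-b$. By Wald's identity,
$$0\le\mathbb E^g_{s^\circ}\sum_{t<\tau}\kappa_g(s_t)=(D_g+\eta)\,\mathbb E^g_{s^\circ}[\tau]+L(s^\circ).$$
Together with $\mathbb E^g_{s^\circ}[\tau]\le(b+R)/D_g$, this gives (4). ∎

### B. Proof of Proposition 6

Let $g\in G_0$, and put $\Pi k=k-(\sum_jk_j)g$. A count vector $k$ of $m$ observations has probability at most
$$Cm^{-(N-1)/2}e^{-c|\Pi k|^2/m}.$$
To see this, write the probability as $e^{-mD(k/m\|g)}$ times the probability of $k$ under the law $k/m$. If $|k/m-g|\le\frac12\min_jg_j$, apply Stirling's formula to the second factor. Otherwise, use $e^{-mD(k/m\|g)/2}\le Cm^{-(N-1)/2}$. Pinsker's inequality finishes both cases.

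Among the count vectors with $n\le m<2n$ and $|k\cdot\ell_g-a|\le r$, let $k_0$ minimize $|\Pi k|$. For any such $k$, the difference $z=k-k_0$ satisfies $|z\cdot\ell_g|\le2r$ and $|\Pi z|\le2|\Pi k|$. The identity
$$z\cdot\ell_g=\Pi z\cdot\ell_g+D_g\sum_jz_j$$
then gives $|z|\le C(1+|\Pi k|)$. So the left side of (5) is at most $Cn^{-(N-1)/2}\Phi(g)$, where
$$\Phi(g)=\sum_{z\in\mathbb Z^N}e^{-c|z|^2/n}\,\mathbf 1\{|z\cdot\ell_g|\le2r\}.$$
By Lemma A.1,
$$\int_{G_0}\Phi\le C+Cr\sum_{z\ne0}\frac{e^{-c|z|^2/n}}{|z|}\le C\big(1+rn^{(N-1)/2}\big)=C\big(1+\sqrt{yn^N}\big)\le C.$$
Hence $\Phi\le C$ on at least half of $G_0$. Let $G(y)$ be a maximal $2\sqrt y$-separated subset of that part. A volume comparison gives the bound on its size. ∎

## Appendix D: Proof of Proposition 7

Let $y\ge\eta$ be sufficiently small, let $n,r$ be as in Proposition 6, and fix $g\in G(y)$. Then $n\le\eta^{-1/2}\le\sqrt b$ and $r\le1/4$. Unless indicated otherwise, the test starts at $s^\circ$ and the observations have law $g$.

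A *block* is an interval $[t,t+2n)$ with $t=2nk<\tau$. Let $a_0=\min_{G}D_g$ and $w=a_0n/4$. The *rank* of the block is $j_k=\lfloor L(s_t)/w\rfloor$. A block is *fresh* if its rank exceeds all earlier ranks. There is thus at most one fresh block of each rank.

The *late times* of the block are $t+m$ for $n\le m<2n$. A late time is *clean* if
$$t+m<\tau,\qquad s_{t+m}\in\mathcal S_g(y),\qquad |Y_{t+1}+\dots+Y_{t+m}|\le r/2.$$

**Lemma D.1.**

- (a) The mean number of blocks lies between $cb/n$ and $Cb/n$. The mean number of blocks that are not fresh is at most $C(R+be^{-cn})/n$.
- (b) The mean number of late times that are not clean is at most $n+CR/y$.
- (c) Condition on the past at the start $t$ of a block, and fix a state $s$. The mean number of clean times in this block with state $s$ is at most $Cn^{-(N-1)/2}$. It is zero unless $|L(s)-L(s_t)|\le Cn$.

*Proof:* Let $\phi(x)=e^{-x}-1+x$, so that $\phi(x)\ge\frac13\min(x^2,|x|)$. The process $\exp(-\sum_{i\le m}Y_i)$ is a martingale. Hence, for $m\le2n$,
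$$\mathbb E_s^g\,\phi\Big(\sum_{i\le m}Y_i\Big)=\mathbb E_s^g\sum_{i\le m}Y_i\le\bar\kappa(s):=\mathbb E^g_s\sum_{i<2n}\kappa_g(s_i).\tag{9}$$
By (4), the sum of $\bar\kappa(s_{2nk})$ over all blocks has mean at most $CR$.

(a) The first claim follows from (4). Let $d_k=\max_{i\le k}j_i-j_k$. For consecutive blocks,
$$\mathbf 1\{\text{block }k+1\text{ is not fresh}\}\le d_k-d_{k+1}+(1-j_{k+1}+j_k)^+.$$
The differences $d_k-d_{k+1}$ sum to at most zero. Let $Z$ and $Y$ be the sums of $\ell_g(X_i)$ and $Y_i$ over the $2n$ steps between the two block starts. The level rises by at least $Z-Y$ over these steps. Since $2w\ge1$,
$$w(1-j_{k+1}+j_k)^+\le(2w-Z+Y)^+\le(a_0n-Z)^++3\phi(Y).$$
As $\mathbb E Z\ge2a_0n$, the first term on the right has mean at most $Cne^{-cn}$. Sum over blocks and apply (9).

(b) At most $n$ late times occur at or after $\tau$. By (4), the mean number of times before $\tau$ with $\kappa_g(s_t)>y$ is at most $CR/y$. By (9), the third condition fails at a given late time with conditional probability at most $12\bar\kappa(s_t)/r^2$. These probabilities add up in mean to at most $CnR/r^2=CR/y$.

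(c) We have $2n\eta\le2r^2\le r/2$. So at a clean time $t+m$ with state $s$, the sum $\sum_{i=1}^m\ell_g(X_{t+i})$ is within $r$ of $L(s)-L(s_t)$. Apply (5) and the boundedness of $\ell_g$. ∎

### A. The bound $cF_1$

Take $y=A\eta$, where $A$ is a large constant. This $y$ is small enough if the constant in $R\le cb$ is small enough. By Lemma D.1(a) and (b), fresh blocks contain on average at least
$$cb-n-Cb/A\ge cb/2$$
clean times.

By Lemma D.1(c), a given state can occur at clean times only in fresh blocks of boundedly many ranks. It therefore accounts for at most $Cn^{-(N-1)/2}$ of this average. Thus $\mathcal S_g(y)$ has at least $cb\,n^{(N-1)/2}$ states. These sets are disjoint as $g$ ranges over $G(y)$, so
$$S\ge cb\,n^{(N-1)/2}y^{-(N-1)/2}\ge cF_1.$$

### B. The bound $(\log b)^{-C}F_2$

Now let $R\le b^{1/7}$ and $y=\lambda^4R^2/b$. Then $n\ge b^c$. Put
$$\xi=\sqrt{n\eta}\le\eta^{1/4},$$
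so that $\lambda^C\xi\to0$ for every fixed $C$. We construct a second coordinate $v$ on the states, in addition to the level, and show that the test must also spread out in this coordinate.

**Step 1: the second coordinate.** Let $A$ be a large constant, and choose $g'\in G$ with $|g-g'|=2\sqrt{A\eta}$. Let $\psi$ be the indicator of $\mathcal S_{g'}(A\eta)$, and put
$$v(s)=\frac1b\,\mathbb E^{g'}_s\sum_{t<\tau}\psi(s_t),\qquad M_t=v(s_t)+\frac1b\sum_{i<t}\psi(s_i).$$
By (1), $0\le v\le C$. The process $M$ is a martingale under $g'$.

Applying (4) to $g'$ gives $M_0=v(s^\circ)\ge c-C/A$. On the other hand, $\psi(s)=1$ implies $\kappa_g(s)>A\eta$ by Proposition 5. Applying (4) to $g$ gives $\mathbb E[M_\tau]\le C/A$. For $A$ large, therefore,
$$|\mathbb E[M_\tau]-M_0|\ge c.\tag{10}$$

Let $\alpha(s)=\mathbb E^g_s|M_{2n}-M_0|$. Let $\Lambda$ be the likelihood ratio of $g'$ to $g$ on $2n$ observations. The terms of $\log\Lambda$ have size $O(\sqrt\eta)$, and mean $O(\eta)$ under either law. By Hoeffding's inequality, $|\Lambda-1|\le\lambda\xi\le1/2$ outside an event of probability at most $b^{-3}$ under both laws.

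The increments of $M$ over a block are bounded. Changing measure to $g'$, where $M$ is a martingale and $|M_m-M_0|$ is a submartingale, gives
$$\big|\mathbb E_s^g[M_{2n}-M_0]\big|\le\lambda\xi\,\alpha(s)+Cb^{-3},\tag{11}$$
$$\mathbb E^g_s|M_m-M_0|\le3\alpha(s)+Cb^{-3}\qquad(m\le2n).\tag{12}$$

Put $\alpha_k=\alpha(s_{2nk})$ and $V_k=v(s_{2nk})$. With sums taken over blocks, define
$$\Psi=\lambda\xi\,\mathbb E\sum_k\alpha_k.$$
By (10) and (11), $\Psi\ge c$. The block increments of $V$ and $M$ differ by at most $2n/b$, so (11) also gives
$$\mathbb E\sum_k\big|\mathbb E[V_{k+1}-V_k\mid\mathcal F_{2nk}]\big|\le C\Psi.\tag{13}$$
Now sum the identity $(V_{k+1}-V_k)^2=V_{k+1}^2-V_k^2-2V_k(V_{k+1}-V_k)$ and use (13). This gives $\mathbb E\sum_k(V_{k+1}-V_k)^2\le C\Psi$, and hence
$$\mathbb E\sum_k\alpha_k^2\le C\Psi.\tag{14}$$

**Step 2: choice of a scale.** By (14), if $C'$ is large, blocks with $\alpha_k>C'\lambda\xi$ contribute at most $\Psi/4$ to $\Psi$. Blocks with $\alpha_k<4n/b$ contribute $O(\lambda\xi)=o(1)$. The remaining range is covered by $O(\log b)$ dyadic intervals.

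Hence there is $\delta\in[4n/b,C'\lambda\xi]$ for which the blocks with $\delta\le\alpha_k<2\delta$ have mean number $W$ satisfying
$$W\ge\frac{\Psi}{\lambda^2\xi\delta}\ge\frac c{\lambda^3\xi^2}=\frac{cb}{\lambda^3nR}.\tag{15}$$
Call these blocks *active*. Since $\lambda^3R^2=o(b)$, Lemma D.1(a) shows that the mean number of fresh active blocks is at least $W/2$.

**Step 3: two independent copies.** The *box* of block $k$ is the pair $(j_k,\lfloor8V_k/\delta\rfloor)$. Let $\mu(x)$ be the probability that some fresh active block has box $x$. This is also the mean number of such blocks. We claim that
$$\sum_x\mu(x)^2\le C\Psi/\delta.\tag{16}$$

Run two independent copies of the test. At each move, advance by one block the copy whose current rank is smaller, choosing the first copy in a tie. A copy that has stopped has rank $+\infty$. Let $V$ and $V'$ be the current values of $v$ in the two copies.

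A fresh block of rank $j$ is the first block of rank at least $j$. So if both copies have one, the copy that reaches it first waits there until the other arrives. Call the next move a *collision* if both blocks are active and have the same box. By independence, the mean number of collisions is $\sum_x\mu(x)^2$.

At a collision, $|V-V'|\le\delta/8$, and the mean absolute increment of $V$ is at least $\delta-2n/b\ge\delta/2$. So $|V-V'|$ increases in conditional mean by at least $\delta/4$. At any other move, Jensen's inequality shows that it decreases in conditional mean by at most the absolute drift of the copy being advanced.

By (13), these absolute drifts have total mean at most $C\Psi$. The process $|V-V'|$ is bounded, it starts and ends at zero, and the number of moves has finite mean. Summing the conditional increments proves (16).

**Step 4: counting states.** By (15) and (16), if $C''$ is large, the boxes with $\mu(x)>C''\lambda^2\xi$ have total mass at most
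$$\frac{C\Psi}{C''\lambda^2\xi\delta}\le\frac W4.$$
Select the fresh active blocks in all other boxes. Their mean number $W_0$ is at least $W/4$.

In a selected block starting at $t$, (12) shows that $|v(s_{t+m})-v(s_t)|$ has conditional mean at most $7\delta$. Count the clean times in selected blocks at which this difference is at most $28\delta$. By Markov's inequality and Lemma D.1(b), the mean count is at least
$$\tfrac34nW_0-n-CR/y\ \ge\ \tfrac12nW_0\ \ge\ \frac{cb}{\lambda^3R}.$$
Here we used (15), $W_0\to\infty$ and $R/y=b/(\lambda^4R)$.

A given state $s$ is counted only in blocks whose initial level is within $Cn$ of $L(s)$ and whose initial value of $v$ is within $28\delta$ of $v(s)$. This leaves boundedly many boxes, each of mass at most $C\lambda^2\xi$. By Lemma D.1(c), the state contributes at most $C\lambda^2\xi\,n^{-(N-1)/2}$ to the mean count. Therefore $\mathcal S_g(y)$ has at least
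$$\frac{cb}{\lambda^5R\,\xi}\,n^{(N-1)/2}=c\lambda^{-5}\Big(\frac bR\Big)^{3/2}n^{(N-2)/2}$$
states. Summing over the disjoint sets $\mathcal S_g(y)$, $g\in G(y)$, gives
$$S\ge c\lambda^{-5}\Big(\frac bR\Big)^{3/2}y^{-(N^2-2)/(2N)}\ge(\log b)^{-C}F_2.\qquad∎$$

## References

[1] T. S. Lau, W. P. Tay, and V. V. Veeravalli, "A binning approach to quickest change detection with unknown post-change distribution," arXiv:1801.04756, 2018.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[4] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[5] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[6] G. Lorden and M. Pollak, "Sequential change-point detection procedures that are nearly optimal and computationally simple," *Sequential Anal.*, vol. 27, 2008.

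[7] L. Xie, G. V. Moustakides, and Y. Xie, "Window-limited CUSUM for sequential change detection," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[8] Y. Liang and V. V. Veeravalli, "Quickest change detection with post-change density estimation," arXiv:2311.15128, 2023.

[9] T. Halme, H. V. Poor, and V. Koivunen, "Sequential change detection using mixtures of predictive distributions," arXiv:2606.05072, 2026.

[10] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[11] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[12] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[13] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," ECCC Report TR21-083, 2021.

[14] H. Chen and A. Haynes, "Expected value of the smallest denominator in a random interval of fixed radius," *Int. J. Number Theory*, vol. 19, 2023.

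[15] J. Marklof, "Smallest denominators," arXiv:2310.11251, 2023.

[16] D. Brook and D. A. Evans, "An approach to the probability distribution of cusum run length," *Biometrika*, vol. 59, 1972.

[17] A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752, 2026.

[18] N. V. Krylov, *Controlled Diffusion Processes*. Springer, 1980.

[19] A. Barvinok, *A Course in Convexity*. American Mathematical Society, 2002.
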